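# A SHORT PROOF OF THE 2-APPROXIMATION FOR POLYTREE LEARNING WITH SUBMODULAR LOCAL SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polytree is a Bayesian network that stays acyclic when the directions of its arcs are ignored. Finding a polytree of maximum score is NP-hard, but recent work showed that local search attains at least half of the optimum if the local scores are submodular. That proof constructs an exchange mapping between two polytrees from the generalized Rota-exchange property of matroids. We give a short, self-contained proof that needs no exchange mapping. It distributes each local score over the corresponding arcs and compares maximum-weight forests, and its only lemma is a classical consequence of Kruskal's algorithm. The proof covers in-degree bounds and does not use monotonicity. The same argument gives a 2-approximation in one pass over the nodes and extends to scores that are nearly submodular.

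## 1 INTRODUCTION

Polytrees are graphical models whose tree-like structure allows efficient inference. In score-based learning, a *local score* rates each candidate parent set of a node, and the task is to choose parent sets of maximum total score that together form a polytree. This is NP-hard (Dasgupta, 1999), which motivates approximation algorithms. For arbitrary scores and in-degree at most $k$, a greedy algorithm achieves the factor $k+1$ (Harviainen et al., 2026).

Anonymous (2026, Theorem 3.1) lowered the factor to 2 for *submodular* local scores, with or without an in-degree bound, using a local-search algorithm called `LS-PT`. Their analysis assigns to each parent set of an optimal polytree a set of arcs of the local optimum whose deletion makes room for it. The difficulty is that these sets must be pairwise disjoint. To obtain them, the analysis pads both polytrees with dummy edges, applies the partition exchange theorem of Greene & Magnanti (1975), and removes the padding again. It then regroups the deleted arcs by their heads to bound the total loss.

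We show that these sets are not needed. We turn the scores of both polytrees into arc weights and consider the maximum weight $\Phi(E)$ of a forest inside an arc set $E$. The function $\Phi$ is submodular, as one sees by counting connected components. Local optimality implies that the optimal parent set of a node raises $\Phi$ by at most the current local score of that node. Summing over the nodes proves the theorem. Section 3.2 contains the whole argument and relies on no external result.

The argument also gives more. No polynomial bound on the number of iterations of `LS-PT` is known, but optimizing $\Phi$ greedily achieves the factor 2 after visiting each node once. Combined with a known algorithm for submodular maximization, $\Phi$ yields the factor $e/(e-1)<1.582$, which answers the question of Anonymous (2026) whether 2 can be improved. Finally, changing the weights recovers their guarantees for nearly submodular scores.

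**Related work.** If there is no in-degree bound and the scores are monotone and submodular on all sets, the problem is submodular maximization over one matroid. The factors 2 and $e/(e-1)$ then follow from Fisher et al. (1978) and Calinescu et al. (2011). An in-degree bound adds a second matroid, for which the standard greedy and local-search results give only 3 (Fisher et al., 1978) and $2+\epsilon$ (Lee et al., 2010). We know of no proof of the full theorem other than the original one.

Our ingredients are known, and our contribution is to use them in place of the exchange mapping. The arc weights are the greedy vectors of Edmonds (1970), which Lehmann et al. (2006) used to write a submodular valuation as a maximum of additive ones. The function $\Phi$ is a weighted matroid rank function, whose submodularity is classical (see, e.g., Calinescu et al., 2007). The closest techniques come from auctions on matroids. Kleinberg & Weinberg (2012) price elements by their effect on a maximum-weight basis, and Lucier & Syrgkanis (2015) and Dütting et al. (2017) treat submodular bidders by passing to additive ones. Our final summation follows the pattern of Fisher et al. (1978) and of the analysis of utility games by Vetta (2002).

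## 2 PRELIMINARIES

The two statements marked by ★ are extensions and are proved in the appendix. Let $N=\{1,\dots,n\}$ be the node set. A set of arcs is a *forest* if it has no cycle when directions are ignored. In particular, two arcs with the same endpoints form a cycle. For an arc set $D$, let $D_v$ be the set of its arcs with head $v$. We do not distinguish between these arcs and their tails, the *parent set* of $v$.

SUBMODULAR SCORES. For a set function $f$, write $f(X\mid Q):=f(Q\cup X)-f(Q)$. The function is *submodular* if $f(u\mid R)\le f(u\mid Q)$ whenever $Q\subseteq R$ and $u\notin R$. Adding elements one at a time then gives $f(X\mid R)\le f(X\mid Q)$ for every $X$ disjoint from $R$.

Each node $v$ has a nonempty family $\mathcal P_v$ of *stored* parent sets that is closed under taking subsets, and a local score $s_v\colon\mathcal P_v\to\mathbb R$ with $s_v(\emptyset)=0$. We require submodularity of $s_v$ only on the subsets of each stored set. A *polytree* is a forest $D$ with $D_v\in\mathcal P_v$ for all $v$, and its score is $s(D):=\sum_v s_v(D_v)$.

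> **Submodular Polytree Learning**
> **Instance:** A node set $N$, and families $\mathcal P_v$ with submodular scores $s_v$ for $v\in N$.
> **Task:** Find a polytree $D$ that maximizes $s(D)$.

This includes both problems of Anonymous (2026), who additionally assume monotone scores. In $\mathrm{PT}^{\mathrm{sm}}$, the family $\mathcal P_v$ consists of the subsets of the given maximal parent sets. In $\mathrm{PT}^{\mathrm{sm}}_{\le}$, its members also have size at most $k$. Their model gives a non-stored set the score of its best stored subset, so using only stored sets does not change the optimum.

LOCAL OPTIMA. A polytree $B$ is a *neighbor* of a polytree $A$ if $B_x\subseteq A_x$ for all nodes $x$ with at most one exception. We call $A$ *locally optimal* if no neighbor has a higher score.

## 3 A 2-APPROXIMATION VIA MAXIMUM-WEIGHT FORESTS

We prove the theorem of Anonymous (2026) in the following form.

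**Theorem 3.1.** *For submodular local scores, every locally optimal polytree $A$ and every polytree $S$ satisfy $s(S)\le 2\,s(A)$. In particular, `LS-PT` is a 2-approximation algorithm for $\mathrm{PT}^{\mathrm{sm}}_{\le}$ and $\mathrm{PT}^{\mathrm{sm}}$.*

### 3.1 Description of the Algorithm `LS-PT`

The algorithm starts from the empty polytree. A move replaces the parent set of one node by a stored set and deletes other arcs, as cheaply as possible, to obtain a polytree again. The new set must be *reasonable*, meaning that it scores higher than all its proper subsets. Moves are applied as long as one of them increases the score. Since there are finitely many polytrees, the algorithm terminates.

Its output $A$ is locally optimal. Indeed, suppose that $B$ is a better neighbor, with $B_x\subseteq A_x$ for all $x\ne v$. Let $P$ be inclusion-minimal among the highest-scoring subsets of $B_v$. Then $P$ is reasonable, and the move that assigns $P$ to $v$ reaches a score of at least $s(B)>s(A)$, a contradiction.

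### 3.2 Proof of Theorem 3.1

**From scores to weights.** For $P\in\mathcal P_v$ and $u\in P$, let $P_{<u}:=\{x\in P: x<u\}$. The *weighted copy* of $P$ gives the arc $(u,v)$ the weight $s_v(u\mid P_{<u})$. Writing $w$ for total weight, we have

$$w(P)=s_v(P)\qquad\text{and}\qquad w(Q)\le s_v(Q)\quad\text{for all }Q\subseteq P. \tag{1}$$

Indeed, submodularity gives $w(Q)\le\sum_{u\in Q}s_v(u\mid Q_{<u})=s_v(Q)$, with equality for $Q=P$.

**Heaviest forests.** For a finite set $E$ of weighted arcs, which may contain parallel arcs, let

$$\Phi(E):=\max\{w(F): F\subseteq E\text{ is a forest}\}.$$

**Lemma 3.2** (classical)**.** *The function $\Phi$ is submodular.*

*Proof.* For $t\ge0$, consider the graph on $N$ formed by the arcs of $E$ heavier than $t$, and let $r_t(E)$ be $n$ minus its number of connected components. A forest in $E$ has at most $r_t(E)$ arcs heavier than $t$. Kruskal's (1956) algorithm scans the arcs of positive weight from heaviest to lightest and keeps those that join two components, so its forest meets this bound for all $t$ at once. Since an arc of weight $a$ is counted on an interval of length $\max\{a,0\}$, we get

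$$\Phi(E)=\int_0^\infty r_t(E)\,dt .$$

A new arc raises $r_t$ by one if it is heavier than $t$ and joins two components, and otherwise leaves $r_t$ unchanged. Components only merge as $E$ grows. Hence each $r_t$ is submodular, and so is $\Phi$. □

*Proof of Theorem 3.1.* Replace all parent sets of $A$ and $S$ by their weighted copies. An arc that lies in both polytrees gets two copies, so $A$ and $S$ are now disjoint. Let $A^{-v}:=A\setminus A_v$.

Consider a forest $B$ contained in $A$ or in $A^{-v}\cup S_v$. Each parent set of $B$ lies inside a single weighted copy, so $B$ is a polytree and $w(B)\le s(B)$ by (1). Moreover, $B$ is a neighbor of $A$, so $s(B)\le s(A)$. Thus

$$\Phi(A)\le s(A)\qquad\text{and}\qquad\Phi(A^{-v}\cup S_v)\le s(A).$$

Since $A^{-v}$ is a forest of weight $s(A)-s_v(A_v)$, the second inequality gives $\Phi(S_v\mid A^{-v})\le s_v(A_v)$.

Now add $S_1,\dots,S_n$ to $A$ one after another. When $S_v$ is added, the current set contains $A^{-v}$. As $S$ is a forest of weight $s(S)$, Lemma 3.2 yields

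$$s(S)\;\le\;\Phi(A\cup S)\;\le\;\Phi(A)+\sum_{v\in N}\Phi(S_v\mid A^{-v})\;\le\;s(A)+\sum_{v\in N}s_v(A_v)\;=\;2\,s(A). \tag{2}$$

□

### 3.3 Running-Time Analysis

The proof suggests optimizing $\Phi$ directly, which avoids the question of how fast local search converges. In this subsection, the input lists all $m:=\sum_v|\mathcal P_v|$ stored sets with their scores, and $k\ge1$ bounds their size.

Start with $G^0:=\emptyset$. For $v=1,\dots,n$, choose the set $P\in\mathcal P_v$ whose weighted copy maximizes $\Phi(G^{v-1}\cup P)$, and let $G^v:=G^{v-1}\cup P$. Return a heaviest forest $B$ in $G^n$. This is the locally greedy algorithm of Fisher et al. (1978) applied to $\Phi$. Dobzinski et al. (2010) use an analogous pass for combinatorial auctions.

**Theorem 3.3.** *For submodular local scores, this algorithm computes a 2-approximation with $\mathcal O(mkn\log n)$ arithmetic operations.*

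*Proof.* Kruskal's algorithm is run once per stored set, on at most $kn$ arcs. Since $G^n$ consists of one weighted copy per node, $B$ is a polytree and $s(B)\ge\Phi(G^n)$ by (1). Let $S$ be any polytree, weighted as before and disjoint from $G^n$. The greedy choice ensures $\Phi(S_v\mid G^{v-1})\le\Phi(G^v)-\Phi(G^{v-1})$. As in (2),

$$s(S)\le\Phi(G^n\cup S)\le\Phi(G^n)+\sum_{v\in N}\Phi(S_v\mid G^{v-1})\le2\,\Phi(G^n)\le2\,s(B).\qquad\square$$

A stronger algorithm for maximizing $\Phi$ gives a better factor.

**Theorem 3.4 (★).** *For submodular local scores, a randomized polynomial-time algorithm finds a polytree whose expected score is at least $1-1/e$ times the optimum.*

### 3.4 Generalization to Non-Submodular Scores

Anonymous (2026) also use their exchange mapping for scores that are close to submodular. It can be avoided there as well.

**Theorem 3.5 (★).** *Let the local scores be monotone but not necessarily submodular, and let $\epsilon\ge0$. Let $A$ be a locally optimal polytree and $S$ any polytree.*

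1. *Suppose that $s_v(u\mid R)\le(1+\epsilon)\,s_v(u\mid Q)$ whenever $Q\subseteq R$, $u\notin R$, and $R\cup\{u\}\in\mathcal P_v$. Then $s(S)\le(2+\epsilon)\,s(A)$.*
2. *Suppose that stored sets have size at most $k$ and that $s_v(X\cup Y)+s_v(X\cap Y)\le(1+\epsilon)(s_v(X)+s_v(Y))$ whenever $X\cup Y\in\mathcal P_v$. Then $s(S)\le\big(2+2k\epsilon/(1+\epsilon)\big)\,s(A)$.*

Item 2 is their Theorem 3.6. Item 1 gives the factor $2+\epsilon^{\mathrm{ele}}_{\mathsf{mG}}$ in their notation. This implies all three bounds of their Theorem 3.5, because $\epsilon^{\mathrm{ele}}_{\mathsf{mG}}\le\epsilon_{\mathsf{mG}}$, $1+\epsilon^{\mathrm{ele}}_{\mathsf{mG}}\le1/(1-\alpha)$, and $\gamma\le1$.

## 4 CONCLUSION

The factor 2 for submodular polytree learning follows from two elementary facts. A submodular score has an additive lower bound that is tight at any prescribed parent set, and the weight of a heaviest forest is submodular. The same facts lead to polynomial-time algorithms with the factors 2 and $e/(e-1)$. Whether `LS-PT` itself always stops after polynomially many iterations remains open.

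## AI USE STATEMENT

The proofs and the text of this paper were produced by an AI system.

## A ADDITIONAL MATERIAL FOR SECTION 3

### A.1 Proof of Theorem 3.4

We use the main theorem of Calinescu et al. (2011). Given a matroid by an independence oracle and a nonnegative monotone submodular function $g$ by a value oracle, their randomized polynomial-time algorithm finds an independent set whose expected value is at least $1-1/e$ times the maximum over independent sets. Our ground set is modeled on their treatment of assignment problems.

Take the $m$ pairs $(v,P)$ with $P\in\mathcal P_v$ as the ground set. Call a set of pairs independent if it has at most one pair per node. This defines a partition matroid. Give each pair its own weighted copy of $P$, and let $g(Y)$ be the value of $\Phi$ on the union of the copies in $Y$. Then $g$ is nonnegative, monotone, and computable by Kruskal's algorithm. It is submodular by Lemma 3.2.

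By (1), every polytree $S$ gives an independent set $\{(v,S_v):v\in N\}$ of value at least $s(S)$. Conversely, if $Y$ is independent, then a heaviest forest in the union of its copies is a polytree of score at least $g(Y)$, again by (1). We apply the cited algorithm to $g$ and return this forest. □

### A.2 Proof of Theorem 3.5

In the weighted copy of $P\in\mathcal P_v$, now give the arc $(u,v)$ the weight

$$\max\{s_v(u\mid R): P_{<u}\subseteq R\subseteq P\setminus\{u\}\}.$$

Let $Q\subseteq P$, and add the elements of $P\setminus Q$ to $Q$ in increasing order. When $u$ is added, the current set is one of the sets $R$ above. Hence $s_v(P)-s_v(Q)\le w(P\setminus Q)$. In terms of the *excess* $\delta(P):=w(P)-s_v(P)$, this reads

$$w(Q)\le s_v(Q)+\delta(P). \tag{3}$$

Define the excess of a polytree as the sum over its parent sets. Using (3) in place of (1) in the proof of Theorem 3.1 gives

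$$\Phi(A)\le s(A)+\delta(A)=w(A)\qquad\text{and}\qquad\Phi(A^{-v}\cup S_v)\le s(A)+\delta(A^{-v})+\delta(S_v).$$

The forest $A^{-v}$ has weight $s(A)-s_v(A_v)+\delta(A^{-v})$, so $\Phi(S_v\mid A^{-v})\le s_v(A_v)+\delta(S_v)$. The chain (2) becomes $s(S)+\delta(S)\le w(A)+s(A)+\delta(S)$, that is,

$$s(S)\le s(A)+w(A). \tag{4}$$

It remains to bound $w(P)$ for each parent set $P=A_v$.

*Item 1.* The weight of $(u,v)$ is at most $(1+\epsilon)\,s_v(u\mid P_{<u})$. Summing over $u\in P$ gives $w(P)\le(1+\epsilon)\,s_v(P)$, and (4) proves the claim.

*Item 2.* Let $\eta:=\epsilon/(1+\epsilon)$, and let $R$ attain the weight of $(u,v)$. Apply the hypothesis to $X=R$ and $Y=P_{<u}\cup\{u\}$, whose union is $R\cup\{u\}$ and whose intersection is $P_{<u}$. Dividing by $1+\epsilon$ and rearranging gives

$$s_v(u\mid R)-s_v(u\mid P_{<u})\le\eta\,\big(s_v(R\cup\{u\})+s_v(P_{<u})\big)\le2\eta\,s_v(P),$$

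where the last step uses monotonicity. Summing over the at most $k$ elements of $P$ gives $w(P)\le(1+2k\eta)\,s_v(P)$, and (4) proves the claim. □
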